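# The exact maximum configuration of Pólya urn processes: staircases and the sudden appearance of a winner

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum entropy predictions assume that the most likely outcome of a process resembles its typical outcomes. We test this assumption on the frequency distribution of a Pólya urn with $W\to\infty$ colours, uniform initial conditions, and a fixed ratio $\alpha$ of initial balls per colour to reinforcement. For $\alpha\neq1$ we prove that the most likely frequency distribution after $N$ draws is typical if and only if $N=o(W^2)$, and that it converges to an explicit staircase when $N/W^2$ has a positive finite limit. For $\alpha<1$ it undergoes a transition that typical samples do not have. At $N\sim\zeta(2s)W^2/(2\zeta(s)^2)$, where $s=1/(1-\alpha)$, a single winner appears and absorbs almost all further draws. The onset is discontinuous, and we locate it to within $o(W^{3/2}/\sqrt{\log W})$. For $W=100$, $\alpha=1/2$ and $N=10^5$ we find the maximiser exactly. It gives one colour 98 034 draws, while the leading colour of a random sample averages fewer than 10 000.

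## 1. Introduction

"A Probability is a thing that usually happens," wrote Aristotle [1]. Boltzmann's method of the most probable distribution turns this thought into a calculation. One finds the single most likely macro state, the *maximum configuration*, and uses it to predict what will usually be observed. Hanel, Corominas-Murtra and Thurner [2] extended the method to path-dependent processes, with the Pólya urn [3] as their example.

We consider an urn that starts with $a$ balls of each of $W$ colours. Every drawn ball is returned together with $\delta>0$ more of its colour. Put $\alpha=a/\delta$, which is $1/(W\gamma)$ in the notation of [2]. The histogram $k=(k_1,\dots,k_W)$ of $N$ draws has probability

$$P(k)\propto\prod_{i=1}^W w_{k_i},\qquad w_z=\frac{\Gamma(z+\alpha)}{\Gamma(\alpha)\,z!}.\tag{1}$$

The most likely histogram says little about a single run. In [2] the method is therefore applied to the *frequency distribution* $n$, where $n_z$ is the number of colours drawn exactly $z$ times. Its law is

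$$\tilde P(n)\propto\prod_{z\ge0}\frac{w_z^{n_z}}{n_z!},\qquad \sum_z n_z=W,\qquad\sum_z z\,n_z=N.\tag{2}$$

Maximising (2) in Stirling's approximation gives a curve that agrees very well with simulations. Here we ask whether this curve really describes the maximum configuration. Throughout, that term means an exact maximiser $\hat n$ of (2).

We keep $\alpha$ fixed and let $W\to\infty$. The answer is yes for $N=o(W^2)$ (Theorem 1). For $\alpha\ne1$ it is no in every other regime (Corollary 1), and on the scale $N\asymp W^2$ the maximum configuration is a staircase (Theorem 2). Our main result concerns $\alpha<1$. At an explicit time the largest count jumps from order $W$ to order $W^{3/2}\sqrt{\log W}$, and from then on a single colour takes almost all additional draws (Theorem 3). The simulation in [2] lies far beyond this transition.

Corrections to Stirling's approximation in Boltzmann's method have been studied with digamma functions and finite differences [4, 5, 6]. It is also known that the largest macro state need not carry most of the probability [7]. For $w_z\equiv1$, a related maximum over integer partitions is tabulated in [8]. To our knowledge, the limit shapes and the transition of the exact maximiser of (2) have not been determined before.

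Condensation of *typical* samples is well understood. At fixed density, weights $w_z\asymp z^{-p}$ produce it only for $p>2$ [9], whereas here $p=1-\alpha<1$. For Pólya weights it can be forced by an additional constraint [10], but we impose none. Our proof of Theorem 3 borrows the idea of comparing a quadratic bulk cost with the cost of one droplet from [11, 12]. In those works the quadratic term describes Gaussian fluctuations. Here it comes from a deterministic lattice point problem.

## 2. Max-ent functionals for integer occupation numbers

Call a pair $(z,j)$ of integers with $z\ge0$ and $j\ge1$ a *cell*, lying in column $z$ and row $j$. We represent a frequency distribution by the cells with $j\le n_z$. For any finite set $D$ of cells define

$$S(D)=\sum_{(z,j)\in D}\log\frac{w_z}{j},\qquad E(D)=\sum_{(z,j)\in D}z.$$

Call $D$ *admissible* if $|D|=W$ and $E(D)=N$. If $D$ represents $n$, then $e^{S(D)}$ is the product in (2). Moving a cell down its column increases $S$ and preserves admissibility. Hence the maximum configurations are exactly the admissible sets that maximise $S$.

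For real $\mu$ and $\beta$ put

$$g(z,j)=\log\frac{w_z}{j}+\mu-\beta z.\tag{3}$$

Suppose that $F$ is a finite set with $g\ge0$ on $F$ and $g\le0$ elsewhere. Define the *cost* of $D$ by

$$\mathcal C(D)=\sum_{D\triangle F}|g|=\sum_F g-S(D)-\mu|D|+\beta E(D).\tag{4}$$

On admissible sets, $\mathcal C$ is a constant minus $S$. It thus serves as an exact relative entropy, in which each added or removed cell contributes a non-negative amount. A maximum configuration costs no more than any admissible trial set.

This use of multipliers for integer problems goes back to Everett [13]. For $\beta=0$, selecting the largest quotients $w_z/j$ is the D'Hondt apportionment rule, which also gives the mode of a multinomial distribution [14].

## 3. Maximum configurations of Pólya urns

Limits are taken as $W\to\infty$. The constants $c,C>0$ and all implied constants may depend on $\alpha$ and on other parameters declared fixed. We write $M_1\ge M_2$ for the two largest counts in a maximum configuration.

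Maximising (2) in Stirling's approximation, over all $z\ge0$, gives the negative binomial law

$$\pi_z=(1-\phi)^\alpha w_z\phi^z,\qquad \phi=\frac{N}{N+\alpha W}.$$

This is the solution of [2], except that $w_z$ is approximated there by a multiple of $(z+1)^\alpha/(z+\alpha)$. We measure deviations from it by

$$\operatorname{dist}(n)=\sup_m\Big|\sum_{z\le m}\Big(\frac{n_z}{W}-\pi_z\Big)\Big|,$$

and call a sequence of frequency distributions *typical* if $\operatorname{dist}(n)\to0$.

The law (1) is that of $W$ independent variables with law $(\pi_z)$, conditioned to sum to $N$. By Stirling's formula, the conditioning event has probability of order $[\alpha W/(N(N+\alpha W))]^{1/2}\ge c/N$. Before conditioning, the Dvoretzky–Kiefer–Wolfowitz inequality [15] bounds the probability of $\operatorname{dist}(n)\ge\varepsilon$ by $2e^{-2W\varepsilon^2}$. Therefore

$$\Pr\big(\operatorname{dist}(n)\ge\varepsilon\big)\le CNe^{-2W\varepsilon^2}.\tag{5}$$

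So random samples are typical, in probability, when $N\le W^2$. The same holds for larger $N$. Indeed, $k$ is multinomial with probabilities $p_i$ proportional to independent Gamma$(\alpha)$ variables, and $Wk_i/N-Wp_i$ has mean square at most $W/N$. If $N/W\to\infty$, the law of $zW/N$ therefore tends to the Gamma law of shape $\alpha$ and mean 1, both under $n/W$ and under $(\pi_z)$. Random samples also have no colour with a positive share of the draws, since

$$\mathbb E\sum_i\frac{k_i(k_i-1)}{N(N-1)}=\frac{\alpha+1}{\alpha W+1}\to0.$$

Frequency distributions correspond to partitions of $N$, so there are at most $e^{\pi\sqrt{2N/3}}$ of them [16]. Hence $\tilde P(\hat n)\ge e^{-\pi\sqrt{2N/3}}$. As in the theory of profile maximum likelihood [17], we compare this count with a concentration bound. Taking $\varepsilon=\operatorname{dist}(\hat n)$ in (5) proves the following.

**Theorem 1.** *For every $\alpha>0$ and all $N,W\ge1$, every maximum configuration satisfies $\operatorname{dist}(\hat n)\le C\,(N/W^2)^{1/4}$.*

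### 3.1. Frequency and rank distributions at times of order $W^2$

When $N/W^2\to\tau>0$, the occupation numbers in the bulk stay bounded. Equation (3) then suggests the staircase

$$\rho(x)=\lfloor f(x)\rfloor,\qquad f(x)=Ax^{\alpha-1}e^{-bx},\qquad x=z/W,\tag{6}$$

subject to the constraints

$$\int_0^\infty\rho\,dx=1,\qquad\int_0^\infty x\rho\,dx=\tau.\tag{7}$$

For $\alpha<1$ put $s=1/(1-\alpha)>1$. The normalised staircase with $b=0$ is

$$\rho_c(x)=\big\lfloor(\zeta(s)x)^{-1/s}\big\rfloor.\tag{8}$$

Its $j$th row has length $j^{-s}/\zeta(s)$, so its first moment is

$$\tau_c=\frac{\zeta(2s)}{2\zeta(s)^2}.$$

We also set $\tau_c=1/2$ for $\alpha=1$ and $\tau_c=\infty$ for $\alpha>1$.

The constraints (7) have a solution with $b>0$ whenever $0<\tau<\tau_c$. To see this, put $B=Ab^{1-\alpha}$ and

$$I_m(B)=\int_0^\infty y^m\lfloor By^{\alpha-1}e^{-y}\rfloor\,dy.$$

Then (7) reads $b=I_0$ and $\tau=I_1/I_0^2$. This ratio is continuous for $B>B_0=1/\sup_y(y^{\alpha-1}e^{-y})$. It tends to 0 as $B\to\infty$, because $I_m\sim B\,\Gamma(\alpha+m)$. As $B\downarrow B_0$ it tends to $\tau_c$:

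- For $\alpha>1$, the support shrinks to the point $y=\alpha-1$.
- For $\alpha=1$, the ratio equals $1/2$ when $1<B<2$.
- For $\alpha<1$, substitute $y=B^sx$ and use monotone convergence.

**Theorem 2.** *Let $N/W^2\to\tau\in(0,\infty)$. If $\tau<\tau_c$, let $\rho$ be any solution of (6) and (7) with $b>0$. If $\alpha<1$ and $\tau\ge\tau_c$, let $\rho=\rho_c$. In either case all maximum configurations satisfy*

$$\int_0^\infty\big|\hat n_{\lfloor Wx\rfloor}-\rho(x)\big|\,dx\to0.\tag{9}$$

*If $\tau<\tau_c$, then also $M_1=o(N)$.*

*Proof.* In (3) take $\beta=b/W$ and $e^\mu=A\Gamma(\alpha)W^{1-\alpha}$, and let $F=\{g\ge0\}$. The functions $f_W(x)=\exp g(\lfloor Wx\rfloor,1)$ converge to $f$ locally uniformly on $(0,\infty)$. They are bounded by $C(x^{\alpha-1}+(1+x)^{\alpha-1})e^{-bx}$, whose integer part is integrable against $(1+x)\,dx$. The level sets of $f$ are null. By dominated convergence, the column heights $\lfloor f_W\rfloor$ of $F$ tend to $\rho$ in $L^1((1+x)\,dx)$. Thus

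$$|F|=W+o(W),\qquad E(F)=\min(\tau,\tau_c)\,W^2+o(W^2).$$

We now make $F$ admissible at small cost. Fix $0<x_0<x_1<x_2<x_3$ with $f>1$ on $[x_2,x_3]$, and let $\varepsilon>0$ be small. Remove $\lfloor\varepsilon W\rfloor$ cells of row 1 with $z/W\in[x_2,x_3]$. Then add the lowest free cell in distinct columns with $z/W\in[x_0,x_1]$, until there are $W-1$ cells. This takes $\varepsilon W+o(W)$ additions, and each removal or addition costs $O(1)$.

The remainder $R=N-E$ is at least $(\varepsilon(x_2-x_1)+o(1))W^2$. If $b>0$, it is at most $(\varepsilon x_3+o(1))W^2$. Adding the free cell $(R,1)$ gives an admissible set and costs $\beta R+O(\log W)$. The total cost is at most $C\varepsilon W+o(W)$, with $C$ independent of $\varepsilon$. Hence every maximum configuration $D$ has $\mathcal C(D)=o(W)$.

For fixed $\lambda>0$, only $o(W)$ cells of $D\triangle F$ can have $|g|\ge\lambda$. The number of all cells with $|g|<\lambda$ is at most

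$$W\int_0^\infty\big(\lfloor e^\lambda f\rfloor-\lfloor e^{-\lambda}f\rfloor\big)\,dx+o(W),$$

and the integral vanishes as $\lambda\to0$. So $|D\triangle F|=o(W)$, which gives (9).

Finally, $(M_1,1)\in D$ implies $bM_1/W-O(\log W)\le-g(M_1,1)\le\mathcal C(D)$. For $b>0$ this gives $M_1=o(W^2)$. ∎

In particular, $\rho$ is unique up to null sets. The fraction of colours with count above $xW$ tends to $\int_x^\infty\rho$, so the limiting rank distribution is piecewise linear. As time increases, one of three scenarios occurs.

**(A) For $\alpha>1$ the counts line up as consecutive integers.** The staircase is the indicator of $[\tau-\frac12,\tau+\frac12]$ exactly when $f=1$ at both endpoints and $\max f\le2$. Solving for $A$ and $b$, this means $\tau>1/2$ and

$$(\alpha-1)(\sigma-1-\log\sigma)\le\log2,\qquad\sigma=\Big(\tau-\frac12\Big)\log\frac{2\tau+1}{2\tau-1}.$$

There is also an exact statement. Write $N=Wm+\binom W2+r$ with $0\le r<W$. *If $N\ge\frac12W^2\big(1+\sqrt{(\alpha-1)/\log2}\big)$, the unique maximum configuration has the counts $m,m+1,\dots,m+W$, with $m+W-r$ omitted.*

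To prove it, choose $\mu,\beta$ with $g(m,1)=g(m+W,1)=0$. The second difference of $\log w_z$ at $z\ge1$ is negative, with absolute value at most $(\alpha-1)/z^2$. Hence

$$g_{\max}=\max_z g(z,1)\le\frac{(\alpha-1)W^2}{8(m+1)^2}<\frac{\log 2}{2}.$$

Take $F=\{(z,1):m\le z\le m+W\}$. The proposed set costs at most $g_{\max}$, while any cell above row 1 costs at least $\log2-g_{\max}>g_{\max}$. So all counts of a maximum configuration are distinct. Suppose that two values between its smallest and largest count were vacant. We could fill the lowest vacancy from its left neighbour and the highest from its right neighbour. This preserves $E$ and increases $S$ by strict concavity. So at most one value is vacant, and then $N$ determines the set.

**(B) For $\alpha=1$ only ties between colours are penalised.** Here $w_z=1$. For $N\ge\binom W2$, the maximum configurations are exactly those whose counts are all distinct.

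**(C) For $\alpha<1$ the staircase stops growing.** Beyond $\tau_c$, the shape $\rho_c$ accounts for only a fraction $\tau_c/\tau$ of the draws. We next determine where the other draws go, and when this begins.

### 3.2. The onset of a winner

Let $0<\alpha<1$. Define

$$y_z=(\Gamma(\alpha)w_z)^{-s},\qquad \ell(z,j)=j^sy_z,$$

and call $\ell$ the *level* of a cell. The sequence $y_z$ is strictly increasing. Gautschi's inequality [18], $z^{1-\alpha}<\Gamma(z+1)/\Gamma(z+\alpha)<(z+1)^{1-\alpha}$, gives $z<y_z<z+1$. This also holds for $z=0$, since $\Gamma(\alpha)>1$. Maximising $S$ over admissible sets is the same as minimising the product of the levels.

Counting cells by level resembles an asymmetric divisor problem. In that problem a secondary term of order $u^{1/s}$ occurs, which for $s<2$ would exceed the precision we need. For the Pólya weights this term is absent.

**Lemma 1.** *Let $\vartheta=1/(1+s)<1/2$. For $u\ge1$, the set of cells of level at most $u$ has $\zeta(s)u+O(u^\vartheta)$ elements, and it has $E=\frac12\zeta(2s)u^2+O(u)$.*

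*Proof.* Row $j$ of this set has length $r_j$ with $|r_j-uj^{-s}|<1$. Column $z$ has height $\lfloor\lambda w_z\rfloor$, where $\lambda=\Gamma(\alpha)u^{1/s}$. Following Dirichlet's hyperbola method, put $H=\lfloor u^\vartheta\rfloor$ and $Z=r_H\asymp u^\vartheta$.

The identity $(z+1)w_{z+1}-zw_z=\alpha w_z$ gives $\sum_{z<Z}w_z=Zw_Z/\alpha$. Also, $\lambda w_Z<H\le\lambda w_{Z-1}$ gives $\lambda Zw_Z=HZ+O(H)$. Since $1/\alpha-1=1/(s-1)$, the number of cells above row $H$ is

$$\sum_{z<Z}\big(\lfloor\lambda w_z\rfloor-H\big)=\frac{HZ}{s-1}+O(H+Z)=u\sum_{j>H}j^{-s}+O(u^\vartheta).$$

The first $H$ rows contain $u\sum_{j\le H}j^{-s}+O(H)$ cells, which proves the count. For the second claim, use $E=\sum_j r_j(r_j-1)/2$ and $|r_j^2-u^2j^{-2s}|\le r_j+uj^{-s}$. ∎

Let $G$ consist of $W$ cells of lowest level, with ties broken arbitrarily, and let $L$ be its highest level. By Lemma 1,

$$L=\frac{W}{\zeta(s)}+O(W^\vartheta),\qquad E(G)=\tau_cW^2+O(W^{1+\vartheta}).\tag{10}$$

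Put $t=\log(\ell/L)$. We use (4) with $\beta=0$ and $F=G$, in the rescaled form

$$K(D)=s\,\mathcal C(D)=\sum_{D\triangle G}|t|=\sum_Dt-\sum_Gt.$$

Let $R_j=Lj^{-s}$ and $J=\lfloor W^{1/(8s)}\rfloor$, so that $R_J\asymp W^{7/8}$. In row $j$ we have $t=\log(y_z/R_j)$. The $i$th cell from the end of row $j$ of $G$, on either side, has $|y_z-R_j|=i+O(1)$.

Suppose that $j\le J$ and $|d|\le W^{1/2}\log W$. The cheapest way to change the number of cells in row $j$ by $d$ is to lengthen or shorten the row at its end. This changes $E$ by $R_jd+O(d^2)$, and it costs

$$\frac{d^2}{2R_j}+O\Big(\frac{|d|}{R_j}+\frac{|d|^3}{R_j^2}\Big)=\frac{d^2}{2R_j}+O(W^{-1/5}).\tag{11}$$

These errors sum to $o(1)$ over $j\le J$. With $\bar R=\sum_{j\le J}R_j^2\big/\sum_{j\le J}R_j$, define

$$V=\sum_{j\le J}R_j(R_j-\bar R)^2=vW^3\big(1+O(W^{-c})\big),\qquad v=\frac{\zeta(3s)}{\zeta(s)^3}-\frac{\zeta(2s)^2}{\zeta(s)^4}>0.\tag{12}$$

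The excess $\Delta=N-E(G)$ can be given to one colour or spread over the rows. The next lemma gives the cost of both options and bounds the cost of any mixture.

**Lemma 2.** *The following hold uniformly in $N$.*

*(i) If $\Delta\ge0$, some admissible set has $K\le\log(1+\Delta/L)+o(1)$.*

*(ii) If $|\Delta|\le W^{3/2}(\log W)^{2/3}$, some admissible set has $K\le\Delta^2/(2V)+o(1)$.*

*(iii) Fix $\kappa\in(0,1]$, and let $D$ be admissible with $K(D)\le3\log W$. Call a cell of $D$ high if $t>\kappa$. Let $Y$ and $T$ be the sums of $z$ and of $t$ over the high cells. Then*

$$K(D)\ge T+\frac{(\Delta-Y)^2}{2V}-o(1).$$

*Proof.* (i) Move the last cell of row 1 of $G$ to the right by $\Delta$.

(ii) For $j\le J$ put $d_j=\Delta R_j(R_j-\bar R)/V=O(j^{-s}W^{1/2}(\log W)^{2/3})$. Then

$$\sum_j d_j=0,\qquad\sum_j R_jd_j=\Delta,\qquad\sum_j\frac{d_j^2}{2R_j}=\frac{\Delta^2}{2V}.$$

Round each $d_j$ up or down so that the sum remains zero, and change the row lengths by these integers. By (11), the resulting set has $K=\Delta^2/(2V)+o(1)$ and $E=N+O(W\log^2W)$.

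Next transfer cells between the ends of rows $\lfloor J/2\rfloor$ and $J$. Each transfer changes $E$ by an amount of order $W^{7/8}$, in the direction we choose. After $O(W^{1/8}\log^2W)$ transfers we have $0\le N-E=O(W^{7/8})$, and by (11) the cost has changed by $o(1)$. Finally, move the last cell of row 1 to the right by $N-E$. This costs $O(W^{-1/8})$.

(iii) There are $O(\log W)$ high cells. Let $Q$ consist of the other cells of $D\triangle G$. Let $d_j$ be the number of added cells minus the number of removed cells of $Q$ in row $j$, so that $\sum_jd_j=O(\log W)$. Each cell of $Q$ has $t\le1$, and hence $z=R_j+O(1+W|t|)$. It follows that

$$\Delta-Y=\sum_{j\ge1}(R_j-\bar R)d_j+O(W\log W).$$

For $0<\lambda\le1$, at most $3\lambda^{-1}\log W$ cells of $Q$ have $|t|>\lambda$. By Lemma 1, there are $O(\lambda W+W^\vartheta)$ cells with $|t|\le\lambda$. Subtracting the first $J$ rows from the count in Lemma 1 shows that $O(\lambda WJ^{1-s}+W^\vartheta+J)$ of these lie above row $J$. Optimising $\lambda$ in each case, we find that $|Q|=O(\sqrt{W\log W})$ and that $Q$ has $O(W^{1/2-c})$ cells above row $J$. Therefore

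$$\Delta-Y=X+O(W^{3/2-c}),\qquad X=\sum_{j\le J}(R_j-\bar R)d_j.$$

The Cauchy–Schwarz inequality and (11) give

$$\frac{X^2}{2V}\le\sum_{j\le J}\frac{d_j^2}{2R_j}\le K(D)-T+o(1).$$

In particular $X=O(W^{3/2}\sqrt{\log W})$, so replacing $X$ by $\Delta-Y$ changes the left side by $o(1)$. ∎

Once one colour is far ahead, it acts as a reservoir, and the other colours settle into the lowest levels.

**Lemma 3.** *Consider maximum configurations with $M_1/W\to\infty$. All cells other than that of the largest count have level at most $(1+o(1))L$. Moreover, $M_2\sim W/\zeta(s)$ and*

$$M_1=N-\tau_cW^2+O\big(W^3/M_1+W^{1+\vartheta}\big).$$

*Proof.* Remove the top cell of column $M_1$, leaving a set $D'$ of $W-1$ cells. Let $(z,j)$ be a cell of lowest level outside $D'$, and call its level $L'$. Then $z<L'\le L$.

Given $(z',j')\in D'$, replace it and the removed cell by $(z,j)$ and $(M_1+z'-z,1)$. The result is admissible whenever $M_1+z'-z>\max(z,M_2)$. In that case maximality gives

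$$\ell(z',j')\le L'\,\frac{y_{M_1+z'-z}}{y_{M_1}}\le L'\Big(1+\frac{z'+1}{M_1}\Big).\tag{13}$$

The exchange is always allowed if $z'>z$, and then (13) gives $z'\le3L$. Thus $M_2\le3L$. Since $M_1/L\to\infty$, the exchange is therefore allowed for every cell of $D'$.

Consequently $D'$ contains all cells of level below $L'$, and none of level above $L'+O(W^2/M_1)$. Lemma 1 yields $\zeta(s)L'=W+O(W^2/M_1+W^\vartheta)$, and then $E(D')=\tau_cW^2+O(W^3/M_1+W^{1+\vartheta})$. Looking at row 1 gives $M_2\sim L'$. ∎

The transition occurs where the costs in Lemma 2(i) and (ii) cross.

**Theorem 3.** *Fix $0<\alpha<1$ and $\varepsilon>0$, and put*

$$N_\pm=\frac{\zeta(2s)}{2\zeta(s)^2}\,W^2+\sqrt{vW^3\Big[\log\big(v\,\zeta(s)^2\,W\log W\big)\pm\varepsilon\Big]}.\tag{14}$$

*As $W\to\infty$, the following hold uniformly in $N$ and over all maximum configurations.*

*(a) If $N\le N_-$, then $M_1=O(W)$. If moreover $N\ge\tau_cW^2$, then $M_1\sim W/\zeta(s)$.*

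*(b) If $N\ge N_+$, then $M_1=N-\tau_cW^2+o(W^{3/2})$ and $M_2\sim W/\zeta(s)$.*

*Proof. The range $N\le E(G)$.* For $\beta\ge0$, consider the sets of $W$ cells with the largest values of $\log(w_z/j)-\beta z$. This function decreases strictly in $z$ and in $j$, so these sets are Young diagrams. As $\beta$ increases from 0, they lead from $G$ to the single column $z=0$. We exchange tied cells one at a time, so that each step changes one cell.

Let $F$ be the first set in this sequence with $E(F)\le N$, and let $r\le W$ be the length of its first row. Its predecessor, if any, has a first row of length at most $r+1$. Hence $0\le N-E(F)\le r$. Use (4) with this $F$, its $\beta$, and a suitable $\mu$. Moving the cell $(r-1,1)$ to the right by $N-E(F)$ gives an admissible set of cost at most

$$\log(w_{r-1}/w_{2r-1})+\beta r\le C+\beta r.$$

If $M_1\ge2r$, the cell $(M_1,1)$ alone costs at least

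$$g(r,1)-g(M_1,1)\ge\log(w_r/w_{M_1})+\beta r.$$

Thus $w_r/w_{M_1}\le e^C$, and so $M_1=O(r)=O(W)$.

*Notation for the other ranges.* Put $\xi=\Delta/\sqrt V$, $\eta=Y/\sqrt V$ and $\Lambda=\log(\sqrt V/L)$. By (10) and (12), $2\Lambda=\log(v\zeta(s)^2W)+o(1)$. The values $\xi_\pm$ of $\xi$ at $N_\pm$ therefore satisfy

$$\tfrac12\xi_\pm^2=\Lambda+\log\xi_\pm\pm\tfrac12\varepsilon+o(1),\qquad\xi_\pm\sim\sqrt{2\Lambda}.\tag{15}$$

Take $\kappa=1$. Every cell has $z<Le^t$, and a sum of numbers exceeding 2 is at most their product. So if high cells exist, then $Y\le Le^T$, and

$$T\ge\max(1,\ \Lambda+\log\eta).\tag{16}$$

*The range $\min(E(G),\tau_cW^2)\le N\le N_-$.* Here $-o(1)\le\xi\le\xi_-$. By Lemma 2(ii), a maximum configuration has $K\le\xi^2/2+o(1)\le3\log W$. Lemma 2(iii) then gives

$$T+\tfrac12(\xi-\eta)^2\le\tfrac12\xi^2+o(1).\tag{17}$$

Suppose that there is a high cell. Then $T\ge1$ forces $\xi\eta\ge1/2$, so $\xi>0$ and $\eta\ge1/(2\xi_-)$. By (16), $T\ge\Lambda-O(\log\Lambda)$. Since $\xi^2/2\le\Lambda+O(\log\Lambda)$, inequality (17) implies $\xi\sim\xi_-$ and $(\xi-\eta)^2=O(\log\Lambda)$. Hence $\eta\sim\xi_-$. Now (15) and (16) give $T\ge\xi_-^2/2+\varepsilon/2-o(1)$, which contradicts (17).

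So every cell has $t\le1$. Apply (17) again with any fixed $\kappa\in(0,1)$. This time $Y=O(W\log W)$, so $T\le\xi\eta+o(1)=o(1)$. Again there is no high cell, and therefore $M_1\le e^\kappa L$. Also $M_1\ge(1-\kappa)L$, because emptying row 1 beyond that point costs an amount of order $W$. As $\kappa$ is arbitrary, (a) follows.

*The range $N\ge N_+$.* By Lemma 3 it suffices to show that $M_1/W^{3/2}\to\infty$. For $N\ge W^3$ this follows from $M_1\ge N/W$. For $N<W^3$, Lemma 2(i) gives $K\le\Lambda+\log\xi+o(1)\le3\log W$. Lemma 2(iii), with $\kappa=1$, yields

$$T+\tfrac12(\xi-\eta)^2-\log\xi\le\Lambda+o(1).$$

Suppose that $\eta$ stays bounded along a subsequence. For given $T$ and $\eta$, the left side then increases in $\xi$ on $[\xi_+,\infty)$, so we may replace $\xi$ by $\xi_+$. By (15),

$$T+\tfrac12\varepsilon\le\xi_+\eta+o(1).$$

This forces $\eta\ge\varepsilon/(4\xi_+)$. So high cells exist, and (16) gives $T\ge\Lambda-O(\log\Lambda)$. But the right side is $O(\sqrt\Lambda)$, a contradiction.

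Hence $Y/W^{3/2}\to\infty$. There are at most $3\log W$ high cells, so $M_1/W\to\infty$. By Lemma 3 only one cell is high. Thus $M_1=Y$, and (b) follows. ∎

**Corollary 1.** *Fix $\alpha\ne1$, let $W\to\infty$, and let $N$ depend on $W$ in any way. A sequence of maximum configurations is typical if and only if $N/W^2\to0$.*

*Proof.* Sufficiency is Theorem 1. Otherwise, pass to a subsequence with $N/W^2\to\tau\in(0,\infty]$. Under $(\pi_z)$, the variable $zW/N$ tends to a Gamma law, which has unbounded support. Under $\hat n/W$ its limit has bounded support. For finite $\tau$ this follows from Theorem 2. For $\tau=\infty$, the limit is the point mass at 1 if $\alpha>1$, by scenario (A), and the point mass at 0 if $\alpha<1$, by Theorem 3(b). ∎

### 3.3. An exact maximum configuration

Figure 3 of [2] uses $a=1$, $\delta=2$, $W=100$ and $N=10^5$. Thus $\alpha=1/2$ and $s=2$, and the threshold (14) becomes

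$$\frac{W^2}{5}+\sqrt{\frac{12}{175}\,W^3\log\Big(\frac{\pi^4}{525}\,W\log W\Big)}.$$

At $W=100$ this expression is about 2550, far below $10^5$. The maximiser at $N=10^5$ can be found without asymptotics.

**Proposition 1.** *For $\alpha=1/2$, $W=100$ and $N=10^5$, the maximum configuration is unique. Its non-zero entries are:*

| $z$ | 0 | 1 | 2 | 3 | 4–6 | 7–14 | 15–60 | 98 034 |
|---|---|---|---|---|---|---|---|---|
| $\hat n_z$ | 13 | 6 | 5 | 4 | 3 | 2 | 1 | 1 |

*Proof.* Here $y_z=1/(\pi w_z^2)$ with $w_z=4^{-z}\binom{2z}{z}$. Thus $y_0=1/\pi$, $y_1=4/\pi$ and $y_2=64/(9\pi)$. Kazarinoff's form of Wallis' inequality [19] states that $z+\frac14<y_z<z+\frac12$.

It follows that the cells of level below 60.5 form rows of lengths 61, 15, 7, 4, 3, 2, followed by seven rows of length 1. Every other cell has level above 61. This set $D_0$ has 99 cells, and $E(D_0)=1966$.

Use the notation of the proof of Lemma 3, and suppose that $D'\ne D_0$. Then $L'<60.5$ and $z\le60$. Since $M_1\ge1000$, inequality (13), applied to cells with $z'>z$, gives $M_2\le64$. Hence $M_1\ge93\,664$, and (13) applies to every cell of $D'$. All levels in $D'$ are then at most $60.5\,(1+65/93\,664)<61$. This forces $D'=D_0$, a contradiction. So $D'=D_0$ and $M_1=10^5-1966$. ∎

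For a random sample with the same parameters, the sixth factorial moment gives

$$\mathbb E\sum_i k_i(k_i-1)\cdots(k_i-5)\le N^6\,W\prod_{m=0}^5\frac{\alpha+m}{\alpha W+m}<(0.096\,N)^6.$$

By Jensen's inequality, its largest count has mean at most 9605.

### 3.4. Binned frequency distributions

Grouping the counts into bins delays the appearance of the staircase by a factor equal to the bin width. For an integer $h=h(W)\ge1$, let $m_u$ be the number of colours with $\lfloor k_i/h\rfloor=u$. Let $\hat m$ be a most likely value of $(m_u)$.

**Proposition 2.** *Suppose that $\log h=o(W)$. If $N/(hW^2)\to0$, the distribution functions of $\hat m/W$ and of the binned law $(\pi_z)$ differ uniformly by $o(1)$. If $N/(hW^2)\to\tau$, with $\tau$ and $\rho$ as in either case of Theorem 2, then (9) holds with $\hat m$ in place of $\hat n$.*

*Proof.* In the first case there are at most $(1+N/h)e^{\pi\sqrt{2N/(3h)}}=e^{o(W)}$ binned distributions, and $\log N=o(W)$. The claim follows from (5).

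In the second case put $\bar w_u=h^{-\alpha}\sum_{\lfloor z/h\rfloor=u}w_z$. Uniformly in $h$, we have $\bar w_u\le C(u+1)^{\alpha-1}$, and $\bar w_u\sim u^{\alpha-1}/\Gamma(\alpha)$ as $u\to\infty$. These are the only properties of the weights used in the proof of Theorem 2. Define $S$ and $\mathcal C$ with $\bar w$ in place of $w$.

The probability of $m$ is proportional to $e^{S(m)}q(m)$. Here $q(m)\le1$ is the probability that independent counts, drawn with weights $w_z$ within the prescribed bins, sum to $N$. If $q(m)>0$, then $E(m)=N/h+O(W)$, so by (4) $S+\mathcal C$ is constant up to $O(1)$.

Choose the first $W-1$ bins as in the trial set of Theorem 2. The sum of their counts takes some value with probability at least $1/(hW)$. Put the last colour in the bin containing the remainder, where it takes the required value with probability at least $c/h$. This trial has $q\ge e^{-o(W)}$ and cost at most $C\varepsilon W+o(W)$. Hence $\mathcal C(\hat m)=o(W)$, and (9) follows as before. ∎

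## 4. Discussion

The max-ent curve of [2], with exact weights, describes typical samples of a large urn at all times. For $\alpha\neq1$, however, it describes the maximum configuration only while $N=o(W^2)$. Later, the probability of a smooth profile is shared among very many frequency distributions, which differ in which values of $z$ happen to be occupied. Shannon entropy counts all of them together. The maximum configuration is a single one, and it gains nothing from this multiplicity.

This also explains the winner. For $\alpha<1$, giving the excess draws to one colour costs only a logarithm, while spreading an excess of order $W^2$ over the bulk costs order $W$. The winner is therefore the most likely single outcome. Yet by (5), at such times all samples that resemble it have a total probability that is exponentially small in $W$. A maximum configuration prediction thus depends on the resolution of the macro states as well as on the rules of the process. By Proposition 2, bins of subexponential width $h\gg N/W^2$ restore the prediction.

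We have assumed uniform initial conditions and a fixed finite $\alpha$. We have also not determined the behaviour inside the window $N_-<N<N_+$. In particular, it remains open whether the winner appears there once, or appears and disappears several times as $N$ increases.
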